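# Optimal Voluntary Congestion Management in Distribution Networks: When Increase-Decrease Gaming Is Cheapest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redispatch markets invite increase-decrease gaming: consumers buy energy day-ahead in order to be paid for not using it. In this paper, we optimize over all voluntary congestion mechanisms, that is, all mechanisms that leave consumers the right to buy at the day-ahead price and consume. We use the stochastic mean field model of Silani and Tindemans, with risk-neutral consumers and private linear utilities, and assume regular (for example, log-concave) utility distributions. We show that, on any network, every voluntary mechanism is matched or beaten in both operator cost and total surplus by a pay-as-cleared redispatch market with flat nodal payments. For one bottleneck with uncertain congestion and a fixed day-ahead price, we find the optimal mechanism explicitly. If some consumers stay out of the day-ahead market, one inequality decides whether the unmodified gaming equilibrium is already optimal. Removing the gaming can multiply the operator's cost by an arbitrarily large factor. For convex networks and fixed prices, long-term contracts and historical baselines bring no gain in the worst case over the dependence of utilities across time slots. Without regularity, every voluntary one-slot mechanism is equivalent to a lottery over redispatch markets.

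## I. Introduction

Electric vehicles, heat pumps and batteries are being connected to distribution networks faster than these networks can be reinforced. A consumer with a firm connection may buy energy at the zonal day-ahead price and use it regardless of local congestion. The Distribution System Operator (DSO) must therefore pay for relief, typically in a redispatch market that opens after the day-ahead market. Consumers who foresee this payment buy energy that they would not otherwise want, in order to sell it back. This increase-decrease gaming is a central objection to market-based redispatch.

The game and its remedies have been studied from several sides. In [1], it is formulated as a stochastic mean field game, and a unique threshold equilibrium is obtained under uncertain congestion. In [2], [3], gaming is shown to arise without market power. Remedies are discussed in [4], and detection and sanctions are advocated in [5]. In [6], capacity payments are shown to create distortions of their own. In [7], connection agreements that let the DSO limit capacity are evaluated numerically. Random selection with self-reported baselines is used for demand response in [8]. In [9], mechanism design is used to show that a fairness restriction on the first stage raises procurement costs.

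These works assess particular designs, or the cost of having a uniform first stage. To our knowledge, they leave the underlying question open. Given a uniform day-ahead price and firm connections, how cheaply can uncertain congestion be relieved, and does the best mechanism remove the gaming? This is the leader's problem in the reverse Stackelberg game described in [1], with no restriction on the form of the leader's rule.

We find that the equilibrium of [1] can itself be the solution. To remove the gaming, the DSO must pay every consumer who could game. If it tolerates the gaming, it pays only those who accept the risk of consuming unwanted energy. This risk screens consumers in the manner of the ordeals of [10].

Our tools come from mechanism design. We use virtual utilities [11] and multipliers for type-dependent participation constraints [12], [13], which appear with an outside market in [14]. Rationing of random supply is studied in [15]. Repurchase auctions are studied in [16], for an airline that sets its own ticket prices. Theorem 2 applies a result of [17] in the way introduced in [18], and Theorem 5 adapts the robust separation idea of [19].

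The contributions are as follows. All concern risk-neutral consumers with linear utilities, and all except (ii) assume regular distributions.

(i) On any network, a redispatch market with flat payments reproduces the nodal schedules and loads of any voluntary mechanism, at no higher cost and with no lower surplus.

(ii) Without regularity, every voluntary one-slot mechanism is equivalent to a lottery over such markets.

(iii) For one bottleneck, uncertain congestion and a fixed price, the market of [1] with at most one flat payment is optimal. We characterize when an interior gaming equilibrium needs no such payment, and show that removing the gaming has unbounded relative cost.

(iv) For convex networks and fixed prices, we characterize the optimum. When each slot's uncertainty is independent of day-ahead information, separate markets for each slot are worst-case optimal among all long-term mechanisms.

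(v) The optimality results in (iii) extend to finitely many symmetric unit-demand consumers when curtailed energy is resold at the day-ahead price.

### A. Notation

We write $[y]^+=\max(y,0)$, $\mathbb E$ for expectation and $\mathbf 1\{\cdot\}$ for an indicator. Vector inequalities are componentwise. The node index $n$ is omitted in statements about one node and inside sums over nodes.

## II. Model Description

In this section, we extend the two-stage model of [1] to nodes $n=1,\dots,N$ and to arbitrary mechanisms.

Each node hosts a continuum of risk-neutral agents. An agent has a known maximum consumption and a private utility $u\ge0$ per unit of energy. Individual quantities are expressed per unit of maximum consumption. Let $\eta$ be the density of flexible demand over utilities at a node, and let $m$ be its total. Define

$$\phi(u):=\int_u^\infty\eta(y)\,dy,\qquad v:=\phi^{-1}:[0,m]\to[u^{\min},u^{\max}].$$

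We call $x=\phi(u)$ the *rank* of an agent, so a low rank means a high utility. Note that $v'=-1/\eta(v)$.

**Assumption 1 (Utilities).** At each node, $\eta$ is continuous and positive on $[u^{\min},u^{\max}]$ and zero elsewhere. Within a node, utilities are independent of whatever the DSO can observe about an agent.

**Assumption 2 (Regularity).** At each node, $u-\phi(u)/\eta(u)$ and $u+(m-\phi(u))/\eta(u)$ are strictly increasing on $[u^{\min},u^{\max}]$.

Assumption 2 holds for every log-concave density [20], including the uniform density simulated in [1].

In Stage 1, agents purchase energy at the day-ahead price $\pi$. In Stage 2, the inflexible load $D$ is realized. It is independent of the utilities and unknown in Stage 1. The vector of nodal flexible loads must then lie in a set $\mathcal C(D)\subseteq\mathcal B:=\prod_n[0,m_n]$. As in [1], schedules are binding and Stage 2 can only reduce the load at a node.

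The DSO recovers $s\le\pi$ per unit of curtailed energy. The case $s=0$ is the accounting of [1]. The case $s=\pi$ describes a DSO that resells the energy outside the congested area and bears only the price spread, cf. [7].

The DSO commits to a mechanism, which may use any messages, auctions, contracts, penalties, meter readings and lotteries. Fix any equilibrium of it. For rank $x$, let $e(x)\in[0,1]$ be the expected purchase and $\tau(x)$ the expected net payment from the DSO. Let $Q(x)\in[0,1]$ be the consumption, which may depend on $D$ and on public lotteries in Stage 2. Individual lotteries are averaged out by the law of large numbers, and public lotteries before Stage 1 are covered by Theorem 5. The nodal schedules and loads satisfy

$$a:=\int_0^m e\,dx,\qquad X:=\int_0^m Q\,dx,\qquad X\le a,\qquad (X_n)_n\in\mathcal C(D).\tag{1}$$

With $q:=\mathbb E Q$, the welfare of rank $x$ is $w(x):=v(x)q(x)-\pi e(x)+\tau(x)$. An agent can imitate any other rank without affecting the aggregates. Hence

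$$w(x)\ge w(y)+\big(v(x)-v(y)\big)q(y)\quad\text{for all }x,y\in[0,m].\tag{2}$$

**Definition 1 (Voluntary mechanism).** A mechanism is voluntary if no agent prefers to ignore it, buy freely at price $\pi$ and consume. That is,

$$w(x)\ge[v(x)-\pi]^+\quad\text{for all }x\in[0,m].\tag{3}$$

The consumer welfare $W$, the DSO cost $J$ and the total surplus $S$ are

$$W:=\sum_n\int_0^m w\,dx,\qquad J:=\sum_n\Big(\int_0^m\tau\,dx-s\,\mathbb E[a-X]\Big),$$

$$S:=W-J=\sum_n\Big(\int_0^m(v-s)q\,dx-(\pi-s)a\Big).\tag{4}$$

For a weight $\theta\in(0,1]$, the DSO minimizes

$$L:=\theta J-(1-\theta)S=\theta W-S.\tag{5}$$

Thus $\theta=1$ is cost minimization, and smaller $\theta$ gives more weight to efficiency.

**Definition 2 (Redispatch market with flat payments).** Let $0\le X\le a\le m$ at each node, and put $g:=\mathbb E\,v(X)-\pi$. Whenever $X<a$, the DSO buys reductions at the uniform nodal price $v(X)$. It also pays $b^0$ per unit of unscheduled capacity and $b^1$ per scheduled unit, where $b^0-b^1=g$. We write $\mathcal M(a,X)$ for the market with $b^0=[g]^+$ and $b^1=[-g]^+$, and call $b^0$ the *abstention payment*.

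## III. Mean Field Mechanism Design Approach

In this section, we derive a lower bound for all voluntary mechanisms and show that redispatch markets attain it.

### A. Individual agent strategy

**Lemma 1 (Total welfare).** Let Assumption 1 hold. In every mechanism, $q$ is nonincreasing, $w$ is Lipschitz, and $w'=v'q$ almost everywhere. For every $\nu\in[0,m]$,

$$\int_0^m w\,dx=\nu w(0)+(m-\nu)w(m)-\int_0^m(x-\nu)v'q\,dx.\tag{6}$$

*Proof.* Applying (2) in both directions gives

$$(v(x)-v(y))q(y)\le w(x)-w(y)\le(v(x)-v(y))q(x).$$

Since $v$ is continuously differentiable and strictly decreasing, $q$ is nonincreasing and $w$ is Lipschitz. Moreover, $w'=v'q$ at every continuity point of $q$. Integrating $(x-\nu)w'$ by parts gives (6). ∎

The following lemma extends the threshold analysis of [1] to flat payments.

**Lemma 2 (Equilibrium of a redispatch market).** Let Assumption 1 hold. The market of Definition 2 has a Nash equilibrium in which the ranks $x<a$ purchase and the ranks $X<x<a$ sell back. In it, $Q(x)=\mathbf 1\{x<X\}$ almost everywhere and

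$$w(x)=b^0+\mathbb E[v(x)-v(X)]^+.\tag{7}$$

In particular, $\mathcal M(a,X)$ is voluntary, with $w(0)=u^{\max}-\pi+[-g]^+$ and $w(m)=[g]^+$.

*Proof.* A scheduled agent sells when the price exceeds its utility. Its welfare from purchasing is therefore

$$h(u)=u-\pi+b^1+\mathbb E\big[\mathbf 1\{X<a\}[v(X)-u]^+\big],$$

which is nondecreasing in $u$. For $u\ge v(a)$, the indicator can be dropped, so

$$h(u)=b^1-\pi+\mathbb E\max(u,v(X))=b^0+\mathbb E[u-v(X)]^+.$$

Since $v(X)\ge v(a)$, we have $h(v(a))=b^0$, which is the welfare from abstaining. Hence purchasing is optimal for $x<a$ and abstaining is optimal for $x>a$. This gives (7), and the values at $0$ and $m$ follow. The market $\mathcal M(a,X)$ is voluntary because its flat payments are nonnegative and selling is optional. ∎

Now, define the virtual utility

$$\psi_\nu(x):=v(x)+\theta(x-\nu)v'(x),\qquad \nu\in[0,m].$$

It is a convex combination of $v$, $v+xv'$ and $v+(x-m)v'$. Under Assumption 2, it is therefore strictly decreasing in $x$. For $\nu\in\mathcal B$, put

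$$\Lambda_\nu(a,X):=\sum_n\Big(\theta\nu(u^{\max}-\pi)+(\pi-s)a-\mathbb E\int_0^X(\psi_\nu-s)\,dx\Big).\tag{8}$$

**Lemma 3 (Lower bound).** Let Assumptions 1 and 2 hold. Every voluntary mechanism satisfies $L\ge\Lambda_\nu(a,X)$ for all $\nu\in\mathcal B$. Equality requires $Q(x)=\mathbf 1\{x<X\}$ almost everywhere. The market $\mathcal M(a,X)$ satisfies, for all $\nu\in\mathcal B$,

$$L=\Lambda_\nu(a,X)+\theta\sum_n\big(\nu[-g]^++(m-\nu)[g]^+\big),\tag{9}$$

and hence $L=\max_{\nu\in\mathcal B}\Lambda_\nu(a,X)$.

*Proof.* By (3), $w(0)\ge u^{\max}-\pi$ and $w(m)\ge0$. Then (6) gives

$$W\ge\sum_n\Big(\nu(u^{\max}-\pi)-\int_0^m(x-\nu)v'q\,dx\Big).\tag{10}$$

Substituting (4) and (10) into (5), we obtain

$$L\ge\sum_n\Big(\theta\nu(u^{\max}-\pi)+(\pi-s)a-\mathbb E\int_0^m(\psi_\nu-s)Q\,dx\Big).\tag{11}$$

For each realization, $\int Q\,dx=X$. Hence, for any strictly decreasing continuous function $f$,

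$$\int_0^Xf\,dx-\int_0^mfQ\,dx=\int_0^m\big(f(x)-f(X)\big)\big(\mathbf 1\{x<X\}-Q(x)\big)dx\ge0,\tag{12}$$

with equality only if $Q(x)=\mathbf 1\{x<X\}$ almost everywhere. Taking $f=\psi_\nu-s$ proves the bound.

For $\mathcal M(a,X)$, (12) is an equality, and Lemma 2 gives the slack in (10). This proves (9). The sum in (9) is nonnegative. It vanishes if we take $\nu=m$ at nodes with $g\ge0$ and $\nu=0$ at the others. ∎

### B. Reduction to redispatch markets

**Theorem 1 (Dominance of redispatch markets).** Let Assumptions 1 and 2 hold, and let the sets $\mathcal C(D)$ be arbitrary. For every voluntary mechanism with aggregates $(a,X)$, the market $\mathcal M(a,X)$ has the same aggregates, no higher DSO cost and no lower surplus. This also holds if $\pi$ and $s$ are functions of $a$.

*Proof.* The aggregates agree by Lemma 2, so both mechanisms face the same prices and satisfy the network constraints. Lemma 3 with $\theta=1$ compares their costs. Equations (4) and (12) with $f=v-s$ compare their surpluses. ∎

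Theorem 1 covers nonconvex power flow constraints and the supply function of [1]. In particular, pay-as-bid pricing, capacity products, penalties and random activation cannot deliver given schedules and loads more cheaply.

Without Assumption 2, one further tool is needed. In a *lottery over redispatch markets*, each agent first decides whether to enrol. It then draws an individual ticket $\xi$, uniform on $[0,1]$, which assigns it to a market of Definition 2 with parameters $(a^\xi,X^\xi)$. Flat payments may be negative after enrolment.

**Theorem 2 (Equivalence without regularity).** Let Assumption 1 hold. For every voluntary mechanism, there is a voluntary lottery over redispatch markets with the same $a$, $X$, $J$ and $S$, and the same welfare $w(x)$ for every agent.

*Proof.* We use the following result of [17], also stated in [18]. If a measurable function from a rectangle to $[0,1]$ has monotone one-dimensional marginals, then there is a $[0,1]$-valued function with the same marginals that is monotone in each variable, in the same directions.

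Fix a node, and let $F^{-1}$ be the quantile function of $X$. Using an extra public lottery in Stage 2 if necessary, write $X=F^{-1}(V)$ with $V$ uniform on $(0,1)$. The function $(x,y)\mapsto\mathbb E[Q(x)\mid V=y]$ has marginals $q(x)$ and $F^{-1}(y)$. The first is nonincreasing by Lemma 1, and the second is nondecreasing. Let $\rho(x,y)$ be a monotone function with these marginals, and define

$$\ell^\xi(y):=\int_0^m\mathbf 1\{\rho(x,y)>\xi\}\,dx,\qquad X^\xi:=\ell^\xi(V),\qquad \bar a^\xi:=\lim_{y\uparrow1}\ell^\xi(y).$$

Since $\rho$ is nonincreasing in $x$, the set in the first integral is an initial interval. Fubini's theorem then gives

$$\int_0^1X^\xi d\xi=X\ \text{ a.s.},\qquad\int_0^1\Pr(X^\xi>x)\,d\xi=q(x)\ \text{ a.e.}\tag{13}$$

Since $\rho$ is nondecreasing in $y$, we have $X^\xi\le\bar a^\xi$. By monotone convergence, $\int\bar a^\xi d\xi=\operatorname{ess\,sup}X\le a$. Thus, for some $\gamma\in[0,1]$, the schedules $a^\xi:=\bar a^\xi+\gamma(m-\bar a^\xi)$ average to $a$.

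Assign ticket $\xi$ the market with parameters $(a^\xi,X^\xi)$ and $b^0=w(m)$. By (7), (13) and Lemma 1, an enrolled agent of rank $x$ obtains

$$w(m)+\int_0^1\mathbb E[v(x)-v(X^\xi)]^+d\xi=w(m)-\int_x^mv'q\,dy=w(x).$$

By (3), enrolment is optimal. Finally, $a$ and $q$ are unchanged, so $S$ and $J=W-S$ are unchanged. ∎

### C. Optimality of the gaming equilibrium

In this subsection, we consider the network of [1]: one bottleneck with capacity $c$ and inflexible load $d_0+D$. Thus $N=1$ and $\mathcal C(D)=[0,K]$, where

$$K:=\min\big(m,[c-d_0-D]^+\big).$$

The congestion price of [1] is $U^{\mathrm c}=v(K)$. Let $G(x):=\Pr(K>x)$.

**Assumption 3 (Fixed price and uncertain congestion).** The prices $\pi$ and $s$ are fixed, with $u^{\min}<\pi<u^{\max}$. The load $D$ has a density, and $G>0$ on $[0,m)$.

Let $\mathcal M_a:=\mathcal M(a,\min(a,K))$, the market that curtails only what is necessary. Its value of $g$ is

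$$g(a)=u^{\max}-\pi+\int_0^av'G\,dx,$$

which is continuous and strictly decreasing, with $g(0)>0$. Define

$$a^{\mathrm d}:=\max\{a\in[0,m]:g(a)\ge0\},\qquad u^{\mathrm d}:=v(a^{\mathrm d}).$$

If $a^{\mathrm d}<m$, then $g(a^{\mathrm d})=0$, that is,

$$\pi=u^{\mathrm d}+\mathbb E[U^{\mathrm c}-u^{\mathrm d}]^+.\tag{14}$$

This is the threshold equation of [1, Theorem 3]. Hence $\mathcal M_{a^{\mathrm d}}$ is the unmodified *gaming equilibrium*. (If $a^{\mathrm d}=m$, nobody collects the abstention payment.) For $a<a^{\mathrm d}$, $\mathcal M_a$ is the same market with the abstention payment $g(a)>0$.

For $x\in[0,m)$, define the continuous and strictly decreasing function

$$\Delta_\nu(x):=\psi_\nu(x)-s-\frac{\pi-s}{G(x)}.$$

Let $\hat a:=\sup\{x\in[0,m):\Delta_m(x)>0\}$, with $\sup\emptyset=0$, and let $a^*:=\min(\hat a,a^{\mathrm d})$.

**Theorem 3 (Optimal mechanism for a bottleneck).** Let Assumptions 1–3 hold.

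(i) The market $\mathcal M_{a^*}$ minimizes $L$ among all voluntary mechanisms. Every minimizer has $Q(x)=\mathbf 1\{x<\min(a^*,K)\}$ almost everywhere.

(ii) Suppose $a^{\mathrm d}<m$. The unmodified gaming equilibrium is optimal among all voluntary mechanisms if and only if

$$\theta\,G(a^{\mathrm d})\,\frac{m-a^{\mathrm d}}{\eta(u^{\mathrm d})}\ \ge\ \mathbb E\big[(U^{\mathrm c}-s)\mathbf 1\{K<a^{\mathrm d}\}\big].\tag{15}$$

For $s=\pi$, this condition is

$$u^{\mathrm d}+\theta\,\frac{m-\phi(u^{\mathrm d})}{\eta(u^{\mathrm d})}\ \ge\ \pi.\tag{16}$$

*Proof.* First, we find $\nu\in[a^*,m]$ such that

$$\Delta_\nu>0\text{ on }[0,a^*),\qquad\Delta_\nu<0\text{ on }(a^*,m),\qquad(m-\nu)g(a^*)=0.\tag{17}$$

If $\hat a\le a^{\mathrm d}$, take $\nu=m$. Otherwise, $a^*=a^{\mathrm d}<m$, so $g(a^*)=0$ and $\Delta_m(a^*)>0$. On the other hand, $G\le1$, $s\le\pi$ and (14) give

$$\Delta_{a^*}(a^*)=u^{\mathrm d}-s-\frac{\pi-s}{G(a^*)}\le u^{\mathrm d}-\pi\le0.$$

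Since $\Delta_\nu(a^*)$ is affine in $\nu$, it vanishes for some $\nu\in[a^*,m)$. This $\nu$ satisfies (17).

Next, consider any voluntary mechanism and put $H(x):=\Pr(X>x)$. Since $X\le\min(a,K)$, we have $H(x)\le G(x)\mathbf 1\{x<a\}$. Therefore, $a\ge\int_0^mH/G\,dx$. Lemma 3 and (17) yield

$$\begin{aligned}L&\ge\theta\nu(u^{\max}-\pi)+(\pi-s)a-\int_0^m(\psi_\nu-s)H\,dx\\&\ge\theta\nu(u^{\max}-\pi)-\int_0^m\Delta_\nu H\,dx\\&\ge\theta\nu(u^{\max}-\pi)-\int_0^{a^*}\Delta_\nu G\,dx.\end{aligned}\tag{18}$$

For $\mathcal M_{a^*}$, the first inequality is an equality by (9), (17) and $g(a^*)\ge0$. The other two are equalities because $H(x)=G(x)\mathbf 1\{x<a^*\}$. Thus $\mathcal M_{a^*}$ is optimal.

Any minimizer makes the last inequality tight, which forces the same $H$. Then $X\le\min(a^*,K)$ and both sides have the same mean, so they are equal almost surely. The equality case of Lemma 3 determines $Q$. This proves (i).

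By (i) and $G>0$, the gaming equilibrium is optimal exactly when $a^*=a^{\mathrm d}$, that is, when $\Delta_m(a^{\mathrm d})\ge0$. For $s=\pi$, this is (16). In general, (14) can be written as

$$\pi-s=(u^{\mathrm d}-s)G(a^{\mathrm d})+\mathbb E\big[(U^{\mathrm c}-s)\mathbf 1\{K<a^{\mathrm d}\}\big].$$

Substituting this into $G(a^{\mathrm d})\Delta_m(a^{\mathrm d})\ge0$ gives (15). ∎

**Remark 1 (Meaning of the condition).** The right side of (15) is the net amount spent on a marginal gamer. For $\theta=1$, the left side is the cost of persuading that gamer to abstain, since the payment must also go to all $m-a^{\mathrm d}$ units that abstain anyway. Thus, if a small abstention payment does not help, no voluntary mechanism helps. The optimal mechanism can then be run without knowing $\eta$ or the law of $D$.

Without anticipation of redispatch, the schedule would be $a^0:=\phi(\pi)$. We call a mechanism *gaming-free* if $a\le a^0$. This includes every mechanism in which no agent with $u<\pi$ purchases.

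**Corollary 1 (Cost of removing the gaming).** Let Assumptions 1–3 hold and $G(a^0)<1$.

(i) The market $\mathcal M_{\min(\hat a,a^0)}$ is optimal among gaming-free voluntary mechanisms.

(ii) If $\hat a>a^0$, no gaming-free mechanism is optimal among all voluntary mechanisms. This is the case for every $\theta\in(0,1]$ when $s=\pi$.

(iii) For $\theta=1$ and $s=\pi$, the ratio of the least gaming-free cost to the cost of the gaming equilibrium is unbounded over instances with uniform utilities.

*Proof.* We have $g(a^0)=\mathbb E[U^{\mathrm c}-\pi]^+>0$, so $a^{\mathrm d}>a^0$. For (i), repeat (18) with $\nu=m$, using $H=0$ on $[a^0,m)$.

If $\hat a>a^0$, then $a^*>a^0$. By Theorem 3, every minimizer has $X>a^0$ with probability $G(a^0)>0$, so it is not gaming-free. For $s=\pi$, we have $\Delta_m(a^0)=\theta(m-a^0)/\eta(\pi)>0$. This proves (ii).

For (iii), let $\eta=1$ on $[0,1]$, let $K$ be uniform on $[0,1]$, and put $\delta:=1-\pi<1/2$. Then $g(a)=\delta-a+a^2/2$, $a^0=\delta$ and $a^{\mathrm d}=1-\sqrt{1-2\delta}$. For $a\le a^{\mathrm d}$, the cost of $\mathcal M_a$ is

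$$J(a)=(1-a)g(a)+\mathbb E\big[(1-K-s)[a-K]^+\big]=(1-a)g(a)+\frac{(1-s)a^2}{2}-\frac{a^3}{6}.\tag{19}$$

For $s=\pi$, this gives $J(a^0)=\delta^2/2-\delta^3/6$ and $J(a^{\mathrm d})=(a^{\mathrm d})^3/3-(a^{\mathrm d})^4/4$. By (i) and (ii), $J(a^0)$ is the least gaming-free cost. The ratio is asymptotic to $3/(2\delta)$ as $\delta\to0$. ∎

**Remark 2 (Increasing supply function).** Let $\theta=1$, keep $s$ fixed, and let the price be a nondecreasing function of $a$, as in [1]. Suppose the gaming equilibrium has price $\pi$ and schedule $a^{\mathrm d}<m$, and satisfies (15). A voluntary mechanism with $a\le a^{\mathrm d}$ faces a price $\pi'\le\pi$. Replacing $\pi$ by $\pi'$ changes (8) by $(\pi-\pi')(\nu-a)$. This is nonnegative because $\nu\ge a^{\mathrm d}$ in (17). Hence no voluntary mechanism that reduces the schedule is cheaper than the gaming equilibrium.

### D. General networks and multiple time slots

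**Assumption 4 (Convex network).** The prices $\pi$ and $s$ are fixed. The set $\mathcal C(D)$ is nonempty, closed and convex, and depends measurably on $D$.

Let $\mathcal X$ be the set of pairs $(a,X)$ such that $a\in\mathcal B$, $X$ is a measurable function of $D$, and almost surely $X\in\mathcal C(D)$ and $X\le a$.

**Theorem 4 (Optimal mechanism for a convex network).** Let Assumptions 1, 2 and 4 hold. Then $\Lambda$ has a saddle point $((a^*,X^*),\nu^*)$ on $\mathcal X\times\mathcal B$. The market $\mathcal M(a^*,X^*)$ is optimal among all voluntary mechanisms, with value

$$L^*=\min_{(a,X)\in\mathcal X}\max_{\nu\in\mathcal B}\Lambda_\nu(a,X).$$

Almost surely, $X^*$ maximizes $\sum_n\int_0^{y_n}(\psi_{\nu^*}-s)\,dx$ over $y\in\mathcal C(D)$ with $y\le a^*$.

*Proof.* The set $\mathcal X$ is nonempty by measurable selection. It is convex, closed and bounded in $\mathbb R^N\times L^2$, and hence weakly compact. Since $\psi_\nu$ is decreasing and bounded, $\Lambda_\nu$ is convex and continuous in $(a,X)$, and hence weakly lower semicontinuous. It is affine in $\nu$. The minimax theorem [21] gives a saddle point. By Lemma 3, $\mathcal M(a^*,X^*)$ has value $L^*$.

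For any voluntary mechanism, $(a,\mathbb E[X\mid D])\in\mathcal X$ by convexity. Lemma 3 and Jensen's inequality give

$$L\ge\Lambda_{\nu^*}(a,X)\ge\Lambda_{\nu^*}(a,\mathbb E[X\mid D])\ge L^*.$$

Finally, the stated pointwise problem is strictly concave, so its maximizer is unique and measurable in $D$. If it differed from $X^*$ with positive probability, it would give a value of $\Lambda_{\nu^*}$ below $L^*$. ∎

The optimal design is thus specified by the $2N$ numbers $(a^*,\nu^*)$. Across nodes, it ranks bids by virtual utility, so it can differ from ordinary nodal clearing.

Now, consider the same agents over slots $t=1,\dots,T$, with welfare and costs added over slots. Each slot has its own utility distributions, prices, load $D_t$ and network constraints. An agent knows its first utility at the outset, and learns its utility for slot $t$ before the day-ahead market for that slot closes. Utilities are independent across agents and independent of the loads.

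We assume that $D_t$ is independent of all information available when its day-ahead market closes. This covers one auction for many correlated slots, as well as successive days with independent loads.

A *long-term mechanism* may depend on the whole history and may bind agents for all $T$ slots. It is voluntary if no agent prefers to refuse it at the outset and buy freely in every slot. Historical baselines and long-term capacity contracts are examples.

**Theorem 5 (Worst-case optimality of separate markets).** Let Assumptions 1, 2 and 4 hold in every slot, and let $L_t^*$ be the value in Theorem 4 for slot $t$.

(i) Running the market of Theorem 4 in each slot gives $L=\sum_tL^*_t$, however an agent's utilities depend on one another across slots.

(ii) There is a joint law of these utilities, with the given marginals, under which every voluntary long-term mechanism has $L\ge\sum_tL_t^*$. This holds even if the DSO knows the law.

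*Proof.* The separate markets do not use an agent's history, so Lemma 2 applies in each slot. This proves (i).

For (ii), fix a node and let $\nu_t$ be its component of $\nu^*$ in slot $t$. Each agent draws $z$ uniformly from $[0,1]$. Independently, it draws $B_t\in\{0,m\}$ for each slot, with $\Pr(B_t=0)=\nu_t/m$. Its rank in slot $t$ is

$$x_t(z):=(1-z)B_t+z\nu_t.$$

This rank is uniform on $[0,m]$, as required, and it almost surely determines $(z,B_t)$. Let $q_t(x_t)$ be the expected consumption in slot $t$ given $(z,B_t)$. Let $\bar w(z)$ be the expected total welfare given $z$.

An agent with index $z$ can behave throughout as if it had index $z'$ and the same draws $B_t$. Hence

$$\bar w(z)\ge\bar w(z')+\sum_t\mathbb E_{B_t}\Big[\big(v_t(x_t(z))-v_t(x_t(z'))\big)\,q_t(x_t(z'))\Big].$$

It follows that $\bar w$ is Lipschitz. The right side is a differentiable function of $z$ that touches $\bar w$ from below at $z'$. Thus, almost everywhere,

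$$\bar w'(z)=\sum_t\mathbb E_{B_t}\big[(\nu_t-B_t)\,v_t'(x_t)\,q_t(x_t)\big].$$

Since $(1-z)(\nu_t-B_t)=\nu_t-x_t$ and $x_t$ is uniform, the total welfare at the node is

$$\begin{aligned}m\int_0^1\bar w\,dz&=m\bar w(0)+m\int_0^1(1-z)\bar w'\,dz\\&=m\bar w(0)-\sum_t\int_0^m(x-\nu_t)v_t'q_t\,dx.\end{aligned}$$

An agent with $z=0$ could refuse the mechanism and purchase exactly when $B_t=0$. Therefore,

$$m\bar w(0)\ge\sum_t\nu_t(u_t^{\max}-\pi_t).$$

Summing over nodes, we obtain the sum over $t$ of the inequalities (10).

Let $A_t$ be the schedule in slot $t$, which may now be random. Steps (11) and (12) do not require $q_t$ to be monotone. They give

$$L\ge\sum_t\mathbb E\,\Lambda_{t,\nu_t^*}(A_t,X_t).$$

Since $X_t\le A_t$ and $A_t$ is independent of $D_t$, the pair $(\mathbb EA_t,\mathbb E[X_t\mid D_t])$ belongs to $\mathcal X_t$. By Jensen's inequality and the saddle property, the term for slot $t$ is at least $L_t^*$. ∎

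**Remark 3 (Identical slots).** The proof does not need the draws $B_t$ to be independent across slots. If the slots are identical, we may take all $B_t$ equal, so each agent's utility is constant over time. No baseline rule or long-term contract then improves on repeating the one-slot market.

### E. Finite populations

In this subsection, we allow market power. There are $I$ agents with unit demands and independent utilities with density $\eta$, so $m=1$. The capacity $K\in\{0,\dots,I\}$ is independent of the utilities.

Agents first decide whether to purchase. If more than $K$ do so, they submit bids in $[u^{\min},u^{\max}]$. The $K$ highest bidders consume, and the others are paid the $K$-th highest bid, or $u^{\max}$ if $K=0$.

For a given agent, let $Y$ be the $K$-th smallest rank among the other agents, with $Y=0$ if $K=0$ and $Y=1$ if $K=I$. Define $g$, $a^{\mathrm d}$ and $a^*$ as in Subsection III-C, with $Y$ in place of $K$.

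**Theorem 6 (Finitely many agents).** Let Assumptions 1 and 2 hold, let $u^{\min}<s=\pi<u^{\max}$ be fixed, and let $\Pr(K\ge1)>0$. With the abstention payment $g(a^*)$, this auction has a Bayesian Nash equilibrium in which the ranks below $a^*$ purchase. This equilibrium minimizes $L$ among all voluntary mechanisms. If $a^{\mathrm d}<1$, the equilibrium with threshold $a^{\mathrm d}$ and no abstention payment is optimal if and only if (16) holds.

*Proof.* The second stage is a Vickrey auction [22], so truthful bidding is dominant there. Suppose the other agents use a threshold $a\in(0,a^{\mathrm d}]$. An agent who purchases then faces the price $v(Y)$ exactly when $Y<a$. Lemma 2 with $X=\min(a,Y)$ shows that the same threshold is a best response under the payment $g(a)$.

The function $G(x)=\Pr(Y>x)$ is continuous and positive on $[0,1)$, and $a^*>0$. We may therefore choose $\nu$ as in (17), where now $\Delta_\nu=\psi_\nu-\pi$. In any voluntary mechanism, each agent's expected outcomes given its rank satisfy (2) and (3). Applying Lemma 1 to each agent, as in (11), gives

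$$L\ge I\theta\nu(u^{\max}-\pi)-\mathbb E\sum_{i=1}^I\big(\psi_\nu(x_i)-\pi\big)Q_i.$$

The constraints are $0\le Q_i\le1$ and $\sum_iQ_i\le K$. Almost surely, the unique maximizer of the sum serves the ranks below $a^*$ in increasing order until capacity is exhausted. This is the allocation of the auction. The auction also attains equality in the bound, by Lemma 2 and (17), so it is optimal.

If $a^*<a^{\mathrm d}$, the threshold $a^{\mathrm d}$ gives a different allocation with positive probability and is not optimal. Finally, $a^*=a^{\mathrm d}$ is equivalent to (16). ∎

## IV. Numerical Results

In this section, we evaluate the example of Corollary 1, with uniform utilities, uniform $K$ and $\theta=1$. All values follow from (19).

For $1/2<\pi<1$, we have $a^{\mathrm d}=1-\sqrt{2\pi-1}$.

- If $s=\pi$, then $\hat a=1-\pi/2$. The gaming equilibrium is optimal exactly when $\pi\ge4-2\sqrt3\approx0.536$.
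- If $s=0$, then $\hat a=1-\sqrt{\pi/2}$. The gaming equilibrium is optimal exactly when $\pi\ge2/3$.

**Table I.** Schedules and DSO costs. Costs are multiplied by 100.

| $s$ | $\pi$ | $a^0$ | $a^{\mathrm d}$ | $a^*$ | Gaming equilibrium | Optimal mechanism | Best gaming-free mechanism |
|---|---|---|---|---|---|---|---|
| $\pi$ | 0.58 | 0.42 | 0.60 | 0.60 | 3.96 | 3.96 | 7.59 |
| $\pi$ | 0.68 | 0.32 | 0.40 | 0.40 | 1.49 | 1.49 | 4.57 |
| $\pi$ | 0.82 | 0.18 | 0.20 | 0.20 | 0.23 | 0.23 | 1.52 |
| 0 | 0.58 | 0.42 | 0.60 | 0.46 | 14.40 | 12.51 | 12.70 |
| 0 | 0.68 | 0.32 | 0.40 | 0.40 | 6.93 | 6.93 | 8.06 |
| 0 | 0.82 | 0.18 | 0.20 | 0.20 | 1.87 | 1.87 | 2.85 |

In five of the six cases in Table I, no voluntary mechanism is cheaper than the unmodified market. In the remaining case, the optimal abstention payment is 0.065, and some gaming remains.

Gaming does reduce surplus, but avoiding that loss can be expensive. For $s=\pi=0.68$, removing the gaming raises $S$ by 0.0020 and raises the DSO cost by 0.0308.

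## V. Conclusions and Future Work

In this paper, we have solved the DSO's design problem over all voluntary mechanisms for risk-neutral consumers with regular linear utilities, fixed prices and convex networks. Redispatch markets with flat payments are optimal. For a bottleneck, condition (15) determines when an interior increase-decrease equilibrium cannot be improved. In that regime, lowering the DSO's objective requires a change outside the mechanism, such as weaker connection rights, locational prices or better information about individual consumers.

Theorem 5 is a worst-case statement, and long-term contracts may do better under other forms of dependence across slots. The results also do not cover risk aversion or loads with intertemporal constraints, such as batteries. These are natural subjects for future work.
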